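# FORECASTS OF FORECASTS: TIGHT BOUNDS FOR THE LEARNING-AUGMENTED PARKING PERMIT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the parking permit problem with $K$ permit types and probabilistic forecasts. The benchmark is the best purchasing policy available to the forecaster. Given the exact conditional distribution of the whole schedule, updated daily, the optimal ratio is $\Theta(\log\log K)$. Forecasts of future forecasts add one logarithm per order: with $r$ orders the optimal ratio is $\Theta(\log^{(r+1)}K)$, uniformly in $r$ and $K$. Our primal-dual algorithm is also $O(\log K)$-robust. Given only a simulator of arbitrarily correlated weather, it approximates the optimal policy within a constant factor in almost linear time.

## 1 INTRODUCTION

A learning-augmented algorithm should profit from a good predictor and survive a bad one. For the parking permit problem with three permit types, Anonymous (n.d.) proposed a predictor that says, at the start of each year and each week, whether to buy the corresponding permit. Such advice presupposes that somebody has already turned knowledge about the weather into purchasing decisions. A weather service only supplies probabilities. We ask how much forecasting is needed to do as well as the best advice that the forecaster could have given.

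One might expect the exact distribution of future rain to be enough. It is not, because the value of postponing a purchase depends on what the forecaster is going to learn. We can ask for a forecast of the future forecasts, then for a forecast of those, and so on. We determine what every order of this hierarchy is worth.

- With $r$ orders of forecasts the optimal ratio is $\Theta(\log^{(r+1)}K)$, with absolute constants (Theorems 2 and 4). Thus $\log^*K$ orders suffice for a constant ratio, whatever the horizon, and $\log^*K-O(1)$ orders are necessary.
- The same algorithm has the optimal robustness $O(\log K)$.
- Exact forecasts can be replaced by samples. For arbitrarily correlated weather over $T$ days, a simulator gives a constant-factor approximation of the optimal policy in expected time $T\cdot K^{O(\log^*K)}=T^{1+o(1)}$ (Theorem 3).

### 1.1 Problem definition

There are at most $K$ permit types, $K\ge2$. Type $k$ has cost $C_k>0$ and duration $D_k$. We have $D_1=1$, each duration is a proper divisor of the next, and the longest one is the horizon $T$. The horizon is split into *periods* of length $D_k$, which we say have level $k$. The periods form a tree whose leaves are the days. The permit of a level-$k$ period $v$ costs $C_v=C_k$ and is valid from its purchase until $v$ ends.

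On day $t$ the algorithm learns the indicator $X_t$ of rain, and it must hold a valid permit if $X_t=1$. We write $OPT$ for the optimal cost in hindsight.

Put $\log^{(0)}K=K$ and $\log^{(j+1)}K=\max\{1,\log_2\log^{(j)}K\}$. Let $\log^*K$ be the least $j$ with $\log^{(j)}K=1$.

### 1.2 Prediction model

A *weather model* is a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ such that $X_t$ is $\mathcal F_t$-measurable. Here $\mathcal F_t$ is everything the forecaster knows on day $t$. No independence or Markov property is assumed.

Let $V$ be the least expected cost of a purchasing policy adapted to this filtration. It is the cost of the best advice the forecaster can give. If the forecaster knows the schedule in advance, then $V=\mathbb E\,OPT$.

Forecasts are defined recursively:
$$Z^0=(X_1,\dots,X_T),\qquad \Pi^j_t=\mathrm{Law}(Z^{j-1}\mid\mathcal F_t),\qquad Z^j=(Z^{j-1},\Pi^j_1,\dots,\Pi^j_T).$$
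So $\Pi^1_t$ is the distribution of the schedule, and $\Pi^2_t$ is the joint distribution of the schedule and all first-order forecasts.

A randomized algorithm has *order* $r$ if it knows the costs and durations and receives $X_t,\Pi^1_t,\dots,\Pi^r_t$ on day $t$. It is *$\alpha$-consistent* if its expected cost is at most $\alpha V$ in every weather model. It is *$\alpha$-robust* if its expected cost is at most $\alpha\cdot OPT$ for every schedule and arbitrary forecasts.

### 1.3 Related work

Meyerson (2005) introduced the problem and showed that its competitive ratio is $\Theta(K)$ deterministically and $\Theta(\log K)$ with randomization. Coester & Turoczy (2026) sharpened these bounds to $K$ and $\ln K+\ln\ln K+O(1)$. To our knowledge, the latter was also the best ratio against $V$ known for an efficient algorithm under general correlations.

Predictions for three permit types were studied by Kharchenko & Kononov (2024) and by Anonymous (n.d.), who follows the primal-dual approach of Bamas et al. (2020). Ameli et al. (2025) and Coester et al. (2026) treat any number of types, the latter with predicted dual solutions. Their bounds compare with $OPT$ and depend on the realized prediction error, which need not vanish when the distribution is known exactly. Distributional predictions for ski rental appear in Diakonikolas et al. (2021) and Cui & Dinitz (2026). Kesselheim et al. (2026) use conditional distributions to compete with the hindsight optimum.

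The iterated forecasts are the prediction processes of Aldous (1981) and Hoover & Keisler (1984). It is known that low orders do not determine the value of optimal stopping (Bartl et al., 2021). The closest algorithmic work is Chen & Goldberg (2018), where $r$ nested conditional expectations give additive error $1/(r+1)$ for normalized optimal stopping. Cetin et al. (2025) study packing with a simulator, and Swamy & Shmoys (2012) treat covering with a fixed number of stages. Our problem nests stopping problems $K$ deep, and our guarantee is multiplicative.

## 2 A PRIMAL-DUAL ONLINE ALGORITHM

In Sections 2 and 3 we assume that $C_1=1$ and $C_{k+1}\ge800\,C_k$. This loses only a constant factor. First replace $C_k$ by $\min_{l\ge k}C_l$, since a longer permit can stand in for a shorter one, and scale so that $C_1=1$. Then round each other cost up to a number $800^j$ with $j\ge1$, and keep the longest type of each cost. Solutions convert online in both directions, losing a factor of at most 800 in total.

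For a period $v$ with children $u_1,\dots,u_n$, let $t_j$ be the first day of $u_j$ and let $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{t_j}]$. Let $\mathbb E_v$ denote conditional expectation on the first day of $v$. Let $V(v)$ be the least $\mathbb E_v$-cost of a policy that covers $v$ with permits of $v$ and its descendants.

The dual of the covering program assigns values $\xi_t\ge0$ to rainy days, subject to $\sum_{t\in v}\xi_t\le C_v$. To bound $V$ from below, these constraints only need to hold in conditional expectation. We use duals of the following form.

A *cut-off system* gives each non-leaf period $v$ a random index $s_v\in\{2,\dots,n+1\}$. Whether $s_v=j$ must be known when $u_{j-1}$ ends. Put $d(t)=X_t$ for a day $t$, and $d(v)=\sum_{j<s_v}d(u_j)$ otherwise. The system is *$L$-feasible* if
$$\mathbb E_i\sum_{i\le j<s_v}d(u_j)\le LC_v\quad\text{for all }v,i.\tag{1}$$
It is *tight* if $V(v)\le4\,\mathbb E_vd(v)$ for all $v$.

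**Lemma 1.** *If (1) holds for $v$ and its descendants, with $L\ge1$, then*
$$\mathbb E_vd(v)\le2L\,V(v),\qquad \mathbb E_vd(v)^2\le4LC_v\,\mathbb E_vd(v).$$

*Proof.* Write $d(v)=\sum_{t\in v}\xi_t$, where the $\mathcal F_t$-measurable indicator $\xi_t$ says that day $t$ is counted in $d(v)$. Take a period $w\subseteq v$ and a day $t\in w$. Each later day of $w$ lies in a later child of some period $w'$ with $t\in w'\subseteq w$. Applying (1) to each such $w'$ gives
$$\mathbb E\Big[\sum_{t'\in w,\ t'\ge t}\xi_{t'}\ \Big|\ \mathcal F_t\Big]\le L\sum_{w':\,t\in w'\subseteq w}C_{w'}\le2LC_w .$$
Every counted day must be covered, so summing over the purchases of a policy proves the first bound. The second follows by taking $w=v$ and using $d(v)^2\le2\sum_t\xi_t\sum_{t'\ge t}\xi_{t'}$. □

The primal step is randomized ski rental (Karlin et al., 1994; Buchbinder et al., 2007). From now on, the *cost* of an algorithm is averaged over its purchase coins, but not over the weather.

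Suppose an algorithm covers a final part of $v$ and has cost $c_t$ up to and including day $t$. To *hedge* it with parameter $q>0$, put
$$x(y)=\min\{1,\ q(e^{y/C_v}-1)\}$$
and draw a fresh uniform $U\in[0,1]$. Follow the algorithm while $x(c_t)<U$. On the first day with $x(c_t)\ge U$, buy $v$ instead. The inner algorithm keeps running virtually. Nesting hedges reproduces the update $y=\hat y(1-x)$ of Anonymous (n.d.).

**Lemma 2.** *Hedging turns total cost $c$ into at most $(1+q)\min\{c,\ C_v\ln(1+1/q)\}$.*

*Proof.* The new cost is
$$C_vx(c)+\sum_t(1-x(c_t))(c_t-c_{t-1})\le\int_0^c\big(C_vx'(y)+1-x(y)\big)\,dy .$$
The integrand equals $1+q$ up to $y=C_v\ln(1+1/q)$ and vanishes afterwards. □

**Algorithm 1** The algorithm without forecasts, on a period $v$

1. If $v$ is a day, buy its permit if it rains, and return.
2. Run Algorithm 1 on $u_1,\dots,u_n$ in turn. Hedge this run with $q=1/K$.
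3. Let $s_v$ be the first $i$ with $\sum_{j<i}d(u_j)\ge C_v\ln(1+K)$, or $n+1$ if there is none.

The next theorem is Meyerson's upper bound in the form that we need.

**Theorem 1.** *Algorithm 1 is $O(\log K)$-competitive. Its cut-off system is tight and $2\ln(1+K)$-feasible.*

*Proof.* By induction on the level, $d(v)\le2\ln(1+K)C_v$ on every schedule, since the threshold is exceeded by at most one child's value. This gives (1). It also gives $d(\mathrm{root})\le2\ln(1+K)\,OPT$, because a period $w$ contains at most $d(w)$ days counted at the root. By Lemma 2 and induction, the cost on a level-$k$ period is at most $(1+1/K)^{k-1}d(v)\le3d(v)$. □

## 3 PREDICTION-AUGMENTED PRIMAL-DUAL ALGORITHM

We show that one more order of forecasts turns a tight $L$-feasible system into a tight $O(\log L)$-feasible one.

Algorithm 1 hedges at every level, and this forces $q$ to be about $1/K$. We want $q=1/\mathrm{poly}(L)$, so we must hedge selectively. Each period will report a *budget* $b$, which bounds its cost, and a *mass* $m$, which stands for the old dual divided by $L$. A concave function of $(b,m)$ releases a surplus whenever parts with different densities $b/m$ are merged. We hedge only when a surplus pays for it. As long as this does not happen, the density is stable, so a forecast of the remaining mass also bounds the remaining cost.

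Fix a tight $L$-feasible system $(s_v,d)$ with $L\ge10^8$. Put
$$q=L^{-5},\quad \rho=6\ln L,\quad \beta=100\rho,\quad \Lambda=32\beta L,\quad \gamma=\frac1{4K},\quad \delta=\frac1{(2KL)^2}.$$
Then $32\Lambda\le L^2$ and $\delta\Lambda\le\gamma/K$. For $b,m\ge0$ define
$$\Psi(b,m)=\frac{b^2}{m+b/L^2},\qquad G(b,m)=b-q\Psi(b,m),$$
with $\Psi(0,0)=0$. By Cauchy–Schwarz, $\Psi$ is subadditive. Also $0\le\partial_b\Psi\le L^2$ and $-L^4\le\partial_m\Psi\le0$. Hence $G$ is superadditive and increasing in $b$, and
$$(1-L^{-3})\,b\le G(b,m)\le b,\qquad G(b,m)\le G(b+m,0).\tag{2}$$

Consider a non-leaf period $v$, and write $C=C_v$, $H=\rho C$, $s=s_v$. For $i<s$ let $e_i=s$. For $i\ge s$ let $e_i$ be the first $e$ with $\sum_{i\le j<e}d(u_j)\ge C$, or $n+1$ if there is none. The only forecasts we use are the numbers
$$P(i,l)=\frac1L\,\mathbb E_l\,S_{i,l},\qquad\text{where } S_{i,l}=\sum_{l\le j<e_i}d(u_j),\quad i\le l\le n .$$
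We abbreviate $P_i=P(i,i)$. We claim that
$$P(i,l)\le C,\qquad \mathbb E_l\,(S_{i,l}/L)^2\le3C^2.\tag{3}$$

Lemma 1 gives $\mathbb E_jd(u_j)^2\le(LC/200)\,\mathbb E_jd(u_j)$. For $i<s$ the first bound is (1). For $i\ge s$, the sum $S=S_{i,l}$ exceeds $C$ by at most its largest term. Therefore $\mathbb E_lS\le C+\sqrt{(LC/200)\mathbb E_lS}$, which gives $\mathbb E_lS\le2C+LC/200\le LC$. Expanding the square and applying the first bound to each tail gives $\mathbb E_lS^2\le(LC/200+2LC)\,\mathbb E_lS$. This proves (3).

We allow errors. An *admissible estimate* is an $\mathcal F_{t_l}$-measurable number $\hat P(i,l)\in[0,C]$ with
$$\mathbb E\big[\,|\hat P(i,l)-P(i,l)|\ \big|\ \mathcal F_{t_l-1}\big]\le\delta C.\tag{4}$$

In the algorithm below, an index $\sigma$ or $\tau$ that is never set equals $n+1$. The corresponding forecast and estimate are then $0$.

**Algorithm 2** One round of improvement, on a period $v$

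1. If $v$ is a day, buy its permit if it rains. Return $m(v)=d(v)/L$ and $b(v)=3d(v)-m(v)$.
2. Run Algorithm 2 on $u_1,\dots,u_n$ in turn, performing steps 3–6 along the way.
3. When $u_j$ ends, put $h_j=b(u_j)+m(u_j)$. Put $m_j=m(u_j)$ if $j<s$ or $\sigma\le j<e_\sigma$, and $m_j=0$ otherwise. Put $b_j=h_j-m_j$. Write $B_i=\sum_{j<i}b_j$ and $M_i=\sum_{j<i}m_j$.
4. Until $\sigma$ is set, call $i\le n$ a *checkpoint* if $B_i$ exceeds its value at the previous checkpoint (initially 0) by at least $3H$. At a checkpoint, request $\hat P_i$ on day $t_i$. Set $\sigma\leftarrow i$ if
$$i<s\quad\text{and}\quad\sum_{j<i}\Psi(b_j,m_j)\ge\Psi(B_i+H,\ M_i+\hat P_i)+H,\tag{5}$$
or if
$$i\ge s\quad\text{and}\quad\hat P_i\ge C/L^2.\tag{6}$$
5. Hedge the run on $u_\sigma,\dots,u_n$ with parameter $q$.
6. Set $\tau$ to the first $i>\sigma$ with $B_i-B_\sigma\ge2H$. If $\tau\le n$, request $\hat Q=\hat P(\sigma,\tau)$.
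7. When $v$ ends, return
$$m(v)=M_\sigma+\hat P_\sigma\mathbf 1[\sigma<s],\qquad b(v)=B_\tau-\hat Q+\hat P_\sigma\mathbf 1[\sigma\ge s].$$

The indices $\tau$ form a new cut-off system, whose values we denote by $d'$. Let $c(v)$ be the cost of Algorithm 2 on $v$.

**Lemma 3.** *With admissible estimates, the new system is $\beta$-feasible and $\mathbb E_vc(v)\le4\,\mathbb E_vd'(v)$ for all $v$. In particular, it is tight.*

*Proof.* Put $h(v)=b(v)+m(v)$ and $p(v)=\mathbb E_vd(v)/L$. We prove five statements by induction on the level $k$ of $v$.

- (a) $b(v),m(v)\ge0$ and $c(v)\le G(b(v),m(v))$.
- (b) $|\mathbb E_vm(v)-p(v)|\le(k\gamma/K)\,p(v)$.
- (c) $3(1-\gamma)^k\,\mathbb E_vd'(v)\le\mathbb E_vh(v)\le3(1+\gamma)^k\,\mathbb E_vd'(v)$.
- (d) If $v$ is not a leaf, then $\mathbb E_i\sum_{i\le j<\tau}h_j\le100H$ for all $i$.
- (e) $\mathbb E_vh(v)^2\le800\rho C_v\,\mathbb E_vh(v)$.

Statement (c) gives $2\,\mathbb E_vd'(v)\le\mathbb E_vh(v)\le4\,\mathbb E_vd'(v)$. So (a), (c) and (d) imply the lemma.

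For a day the statements are immediate. Suppose they hold for all proper descendants of $v$. Then Lemma 1 applies to $d'$ on each child. Together with tightness of the old system, this gives
$$\mathbb E_jh_j\le4\,\mathbb E_jd'(u_j)\le8\beta V(u_j)\le\Lambda\,p(u_j).\tag{7}$$
From (b) and (e) we get
$$\mathbb E_jm(u_j)\le\tfrac54\,p(u_j),\qquad \mathbb E_jh_j^2\le H\,\mathbb E_jh_j.\tag{8}$$
Whether an estimate is requested on a given day is known the day before. So (4) applies to each requested estimate.

**Proof of (a).** By (2), $c(u_j)\le G(b_j,m_j)\le b_j$. If $\sigma=n+1$, superadditivity of $G$ finishes the proof. Otherwise let $z=\min\{B_{n+1}-B_\sigma,H\}$. Since $(1+q)\ln(1+1/q)\le\rho$, Lemma 2 gives
$$c(v)\le\sum_{j<\sigma}G(b_j,m_j)+z+qH.\tag{9}$$
Also $B_\tau-\hat Q\ge B_\sigma+z$, because $\hat Q\le H$, and $\hat Q=0$ unless $B_\tau-B_\sigma\ge2H$. In particular $b(v)\ge0$.

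If $\sigma<s$, then
$$G(b(v),m(v))\ge B_\sigma+z-q\Psi(B_\sigma+H,\ M_\sigma+\hat P_\sigma),$$
which is at least the right side of (9) by (5).

If $\sigma\ge s$, then
$$G(b(v),m(v))\ge\sum_{j<\sigma}G(b_j,m_j)+(1-L^{-3})(z+\hat P_\sigma).$$
This suffices, since (6) gives $\hat P_\sigma/2\ge(L^{-3}+q)H$.

**Proof of (b).** We have
$$m(v)=\sum_{j<\min(\sigma,s)}m(u_j)+\hat P_\sigma\mathbf 1[\sigma<s],\qquad p(v)=\mathbb E_v\Big[\sum_{j<\min(\sigma,s)}p(u_j)+P_\sigma\mathbf 1[\sigma<s]\Big].$$
By induction, the two sums differ in expectation by at most $(k-1)\gamma\,p(v)/K$. By (7), the expected number of checkpoints before $s$ is at most $\Lambda p(v)/(3H)$. The last terms therefore differ in expectation by at most $\delta\Lambda p(v)\le\gamma p(v)/K$.

**Proof of (c).** Let $S=\sum_{j<\tau}h_j$. If $\sigma=n+1$, then $h(v)=S$. Otherwise
$$h(v)-S=\hat P_\sigma-\hat Q-\sum_{\sigma\le j<\min(\tau,e_\sigma)}m(u_j).\tag{10}$$
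With exact forecasts, and with $p(u_j)$ in place of $m(u_j)$, the right side would have mean zero.

Let $\nu\le\mathbb E_vS/(3H)$ be the expected number of checkpoints. It bounds the probability that $\sigma\le n$. The estimates change the mean by at most $2\delta C\nu$. By (b) and (3), the masses change it by at most $\gamma C\nu$. Hence
$$|\mathbb E_vh(v)-\mathbb E_vS|\le\gamma\,\mathbb E_vS.\tag{11}$$
As $d'(v)=\sum_{j<\tau}d'(u_j)$, statement (c) follows from (c) for the children.

**Proof of (d).** We use downward induction on $i$. Let $Y=\mathbb E_i\sum_{i\le j<\tau}h_j$, and let $J$ be the largest term of this sum, or 0 if it is empty. By (8), $\mathbb E_iJ\le\sqrt{HY}$. By (3) and (8), the masses $m_j$ contribute at most $2\cdot\frac54C\le H$ to $Y$. It remains to bound the budgets $b_j$.

The checkpoints cut $[1,\tau)$ into blocks. The budgets with $j\ge i$ in any one block sum to at most $3H+J$. Call a checkpoint *idle* if it is not $\sigma$. Let $i_1$ and $i_2$ be the first and last idle checkpoints in $(i,s)$. Let $i_3$ be the first idle checkpoint with $i_3>i$ and $i_3\ge s$.

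The range $[i,\tau)$ is covered by $[i_1,i_2)$, by $[i_3,\tau)$, and by three blocks: the one containing $i$ and those starting at $i_2$ and at $\sigma$. Pieces whose indices do not exist are empty. The three blocks contribute at most $9H+3\sqrt{HY}$.

When it exists, $i_1$ is the first checkpoint after $i$. Likewise $i_3$ is the first one after $i$ that is at least $s$. So the absolute errors $\varepsilon_1,\varepsilon_3$ of the estimates at these indices, taken as 0 if the index does not exist, have mean at most $\delta C$.

1. *The range $[i_3,\tau)$.* Condition on day $t_{i_3}$. By (7), the children before $e_{i_3}$ contribute at most $\Lambda P_{i_3}$. By Markov's inequality, $e_{i_3}\le n$ has probability at most $LP_{i_3}/C$. By the downward induction, the later children thus contribute at most $100H\cdot LP_{i_3}/C\le\Lambda P_{i_3}$. Since (6) failed, $P_{i_3}\le C/L^2+\varepsilon_3$. The expected contribution is at most $2\Lambda(L^{-2}+\delta)C\le H$.

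2. *The range $[i_1,i_2)$ when $\hat P_{i_1}<32H/L^2$.* Conditionally on day $t_{i_1}$, (7) bounds the contribution by $\Lambda P_{i_1}\le H+L^2\varepsilon_1$.

3. *The range $[i_1,i_2)$ when $\hat P_{i_1}\ge32H/L^2$.* Write
$$\hat P=\hat P_{i_1},\quad B=B_{i_1}\ge3H,\quad W=M_{i_1}+B/L^2,\quad \varphi=B/W,\quad \theta=\max\{1,\varphi\}.$$
Test (5) failed at $i_1$, so subadditivity gives $B^2/W<(B+H)^2/(W+\hat P)+H$. Multiplying by $(W+\hat P)/B$, we obtain
$$\varphi\hat P<2H+H^2/B+H/\varphi+H\hat P/B .$$
As $\hat P\le H$, it follows that $\theta\hat P\le4H$, whether $\varphi\ge1$ or $\varphi<1$. In particular $\theta\le L^2/8$.

   Let $B',M'$ be the sums of $b_j,m_j$ over $[i_1,i_2)$, and let $W'=M'+B'/L^2$. We claim that
$$B'\le\max\{12H,\ 4\theta W'\}.\tag{12}$$
Suppose not, and put $\varphi'=B'/W'>4\theta$. Then both $W$ and $W'$ are at least $12H/\varphi'$. Therefore
$$\frac{B^2}W+\frac{B'^2}{W'}-\frac{(B+B')^2}{W+W'}=\frac{WW'}{W+W'}(\varphi'-\varphi)^2\ge\frac{6H}{\varphi'}\cdot\frac{9\varphi'^2}{16}=\frac{27}8H\varphi' .$$
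On the other hand,
$$\frac{(B+B'+H)^2-(B+B')^2}{W+W'}+H\le3H\varphi'+\frac{H\varphi'}4=\frac{26}8H\varphi' .$$
By subadditivity of $\Psi$, test (5) then succeeds at $i_2$. But $i_2$ is idle, which proves (12).

   Since $4\theta/L^2\le\frac12$, (12) gives $B'\le12H+8\theta M'$. Masses are nonnegative, so $M'\le\sum_{i_1\le j<s}m(u_j)$. The conditional mean of this sum is at most $\frac54(\hat P+\varepsilon_1)$. The conditional mean of $B'$ is therefore at most $52H+2L^2\varepsilon_1$.

By cases 2 and 3, the range $[i_1,i_2)$ contributes at most $52H+2L^2\delta C\le53H$. Altogether $Y\le64H+3\sqrt{HY}$, which forces $Y\le100H$.

**Proof of (e).** Expanding $S^2$ and using (8) and (d), we get $\mathbb E_vS^2\le201H\,\mathbb E_vS$. If $\sigma\le n$, then $S\ge3H$, so (10) gives $h(v)\le\frac43S$ in all cases. By (11), $\mathbb E_vS\le2\,\mathbb E_vh(v)$. Finally, $\frac{16}9\cdot201\cdot2<800$. □

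**Algorithm 3** The algorithm of order $r$

1. Run Algorithm 1 virtually as round 0, and put $L_0=\max\{10^8,2\ln(1+K)\}$.
2. For $j=1,\dots,r$, run Algorithm 2 virtually as round $j$, using $L=L_{j-1}$ and the cut-off system of round $j-1$. Put $L_j=\max\{10^8,600\ln L_{j-1}\}$. On each day, process the rounds in increasing order. Clip all estimates to $[0,C_v]$.
3. On each day, select whichever of rounds $0$ and $r$ has the smaller cost so far, including that day. Buy its valid permits that are not yet owned.

**Theorem 2.** *For every $r\ge0$, Algorithm 3 can be run as an algorithm of order $r$. It is $O(\log^{(r+1)}K)$-consistent and $O(\log K)$-robust, with absolute constants.*

*Proof.* Round 0 is computed online from $Z^0$. Suppose round $j-1$ is computed online from $Z^{j-1}$, apart from its purchase coins, which do not affect the cut-offs. Then each $P(i,l)$ of round $j$ is the integral of a known function against $\Pi^j_{t_l}$. So round $j$ is computed online from $Z^j$, with exact estimates.

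By Theorem 1 and Lemma 3, the system of round $j$ is tight and $L_j$-feasible. By Lemma 1, round $r$ has expected cost at most $8L_rV$. Induction gives $L_j\le10^8\log^{(j+1)}K$.

Step 3 is the usual combination of two algorithms. We pay for a round at most its cost on the last day it was selected. This is at most the smaller of the two final costs. So the total is at most twice the smaller cost, and both guarantees follow. □

Now suppose that we have only a *simulator*. Given a real or simulated history of the forecaster's observations, it returns an independent sample of the next day's observation, including the rain. A simulator call and an elementary real operation take unit time.

**Theorem 3.** *Given a simulator, Algorithm 3 achieves the guarantees of Theorem 2 in expected total time $T\cdot K^{O(r+1)}$. For $r=\log^*K$ it has expected cost $O(V)$ and runs in expected time $T^{1+o(1)}$.*

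*Proof.* To estimate $P(i,l)$ in round $j$, copy the current state of rounds $0,\dots,j-1$ at $v$. Continue these rounds to the end of $v$ on simulated weather, obtaining their own estimates recursively in the same way. This gives an exact conditional sample of $S_{i,l}/L$. Average $\lceil3/\delta^2\rceil=K^{O(1)}$ independent samples and clip the result.

Enlarge the filtration by the simulator outputs received so far. This does not increase $V$. By (3), the estimates are admissible, so the cost analysis applies unchanged.

Let $w_jD$ bound the expected time for running rounds $0,\dots,j$ on the rest of a period of duration $D$, from the start of any child and any reachable state. We can take $w_0=O(K)$. By statement (d), each period requests $O(1)$ further estimates in conditional expectation. In round $j$, an estimate for a period of duration $D'$ takes expected time $K^{O(1)}w_{j-1}D'$. The durations of a period and all its descendants sum to at most $KD$. Hence we can take $w_j=K^{O(1)}w_{j-1}$.

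The last claim follows because there are at most $1+\log_2T$ permit types. □

## 4 A MATCHING LOWER BOUND

We start from Meyerson's random schedule, in which each period continues for a geometric number of children. We colour the levels, and let the variables of colour $a+1$ decide where the variables of colour $a$ are revealed early. Forecasts of order $r$ then say nothing in advance about colour $r$.

**Theorem 4.** *No algorithm of order $r$ is $\alpha$-consistent for $\alpha<\frac1{240}\log^{(r+1)}K$. This holds even if it knows the weather model and is not required to be robust.*

*Proof.* Let $g=\lfloor\frac18\log^{(r+1)}K\rfloor$. We may assume $g\ge4$, as otherwise the bound is below 1.

**The permits.** Put $g_r=g$, $g_{a-1}=16^{g_a}$ and $n_a=2^{g_a}$. Let $W_{-1}$ be the empty word. Let $W_a$ consist of $n_a$ repetitions of the word $W_{a-1}$ followed by the letter $a$. The letters of $W_r$, in order, are the *colours* of levels $2,3,\dots$.

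Colour $a$ occurs $n_a\cdots n_r\le n_a^2$ times, so there are at most $16^{g_0}$ levels. Since $8\cdot16^x\le2^{8x}$ for $x\ge1$, downward induction gives $8g_a\le\log^{(a+1)}K$, and then $16^{g_0}\le K$.

A period $v$ of colour $a$ has $g_a$ children. It carries an independent variable $N_v\in\{1,\dots,g_a\}$ with $\Pr(N_v\ge i)=2^{1-i}$. Its cost is $\mu_a=\mathbb EN_v\in[\frac32,2)$ times the cost of a child. A day costs 1.

**The weather.** The root has *mode* $r$. The $i$-th child of $v$ inherits the mode of $v$ if $i\le N_v$. Otherwise its mode is
$$\min\{\mathrm{mode}(v),\ \mathrm{colour}(v)-1\}.$$
A day is rainy if its mode is nonnegative, and *active* if its mode is $r$.

On the first day of the $i$-th child of $v$, the forecaster learns whether $i\le N_v$. If $\mathrm{mode}(v)\le\mathrm{colour}(v)$, then $N_v$ is also *announced* on the first day of $v$. Within a day, observations are made from the root downwards.

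Each observation concerns a single variable and is chosen on the basis of earlier observations. So, given $\mathcal F_t$, the variables remain independent, and each is conditioned only on the observations about it.

**What the algorithm sees.** The schedule $Z^0$ is a function of the variables of colour 0. For $a<r$, whether a period has mode at most $a$ depends only on colours at most $a+1$. Hence the dated record of observations about colour $a$ is a function of the variables of colours at most $a+1$.

Suppose $Z^{j-1}$ is a function of the variables of colours less than $j$, where $1\le j\le r$. Then $\Pi^j_t$ is determined by the observations about these colours up to day $t$. It follows that $Z^j$ is a function of the variables of colours at most $j$.

By induction, an algorithm of order $r$ is adapted to the smaller filtration in which announcements of colour $r$ are omitted.

**The cost of the algorithm.** We work in this smaller filtration. A period of mode $r$ that has not yet begun contains, in expectation, as many active days as it costs.

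On an active day $t$, every period containing $t$ has mode $r$, so none of their variables has been announced. For each of them we only know that $N_v\ge i$, where $i$ is the index of the current child. Each therefore has at most one further child of mode $r$ in expectation. So the level-$k$ period containing $t$ has, in expectation, at most
$$1+\sum_{l<k}C_l\le3C_k$$
active days from $t$ on.

Apply this to each purchased permit on the first active day that it covers. The expected number of active days is $C_{\rm root}$, and all of them must be covered. The algorithm therefore pays at least $C_{\rm root}/3$ in expectation.

**The cost of the best advice.** We show by induction on $a$ that the forecaster can serve a period of mode $a$, whose level ends a copy of $W_a$, for at most $5/g_a$ times its cost in expectation.

Go up through the levels of this copy. Maintain a number $x$ such that a period of mode $a$ on the current level can be served for at most $x$ times its cost. On the level below the copy take $x=1$, by buying the permit.

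On a level of colour $a'\le a$, serve the children separately. The first $N_v$ children cost at most $xC_v$ in expectation. The others have mode $a'-1$. They contain no rain if $a'=0$. Otherwise their level ends a copy of $W_{a'-1}$, so they increase $x$ by at most $5g_{a'}/g_{a'-1}$. Over the whole copy, these increases total at most
$$\sum_{a'=1}^a n_{a'}^2\cdot\frac{5g_{a'}}{g_{a'-1}}=\sum_{a'=1}^a5g_{a'}4^{-g_{a'}}\le\frac1{g_a}.$$

On a level of colour $a$, the value $N_v$ is announced. If $x\ge4/g_a$, buy $v$ when $N_v=g_a$. With probability $2/n_a$, this replaces the bound $g_axC_v/\mu_a\ge2C_v$ by $C_v$. So we may lower $x$ by $2/n_a$.

This cannot happen on all $n_a$ levels of colour $a$, since $x$ would become negative. Hence $x<4/g_a$ at some point, and $x\le5/g_a$ at the end. This completes the induction.

For the root we get $V\le5C_{\rm root}/g$. The ratio is at least $g/15\ge\frac1{240}\log^{(r+1)}K$. □

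**Remark 1.** The good policy in this proof buys permits only on the first day of their periods. It can therefore be communicated in the format of Anonymous (n.d.), with one bit per period. For each fixed $r$, these bits beat the same forecaster's exact forecasts of orders up to $r$ by an unbounded factor.

**Remark 2.** Theorems 2 and 4 also hold, up to constant factors, when permits may start on any day. For the upper bound, use Meyerson's reduction and round durations down to powers of two. Every permit is then covered by three aligned periods. For the lower bound, every permit meets at most two periods of its level.

## 5 CONCLUSIONS

Forecasts of order $r$ give consistency $\Theta(\log^{(r+1)}K)$ for the parking permit problem, and this is compatible with robustness of optimal order. Although the problem nests $K$ rent-or-buy decisions, about $\log^*K$ nested conditional expectations are necessary and sufficient for a constant ratio. This yields an almost linear time constant-factor approximation of the optimal policy under arbitrary correlations. Our constants are large and we have not optimized them. We do not know how many orders are needed for ratio $1+\varepsilon$.

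## REFERENCES

D. Aldous. Weak convergence and the general theory of processes. Unpublished monograph, 1981.

A. J. Ameli, L. Sanità, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

Anonymous. The primal-dual learning augmented algorithm for parking permit problem with three permit types. Manuscript under review, n.d.

E. Bamas, A. Maggiori, and O. Svensson. The primal-dual method for learning augmented algorithms. *NeurIPS*, 2020.

D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.

N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

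C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.

C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

Q. Cui and M. Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.

I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian, and N. Zarifis. Learning online algorithms with distributional advice. *ICML*, 2021.

D. N. Hoover and H. J. Keisler. Adapted probability distributions. *Transactions of the AMS*, 286:159–201, 1984.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6):542–571, 1994.

T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

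Y. Kharchenko and A. Kononov. A learning-augmented algorithm for the parking permit problem with three permit types. *LNCS*, 14766:116–126, 2024.

A. Meyerson. The parking permit problem. *FOCS*, pp. 274–282, 2005.

C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4):975–1004, 2012.
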